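\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}

\title{Subquadratic computation of depth ranks\\ for bivariate ordered samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{{\rm dist}}
\newcommand{\pend}{\hfill $\square$ \medskip}

\begin{document}
\maketitle

\begin{abstract}
A randomized algorithm is given which computes the exact cone location depths, or Tukey depths, of all $N$ points of a bivariate i.i.d.\ sample in expected time $N^{4/3}\log^{O(1)}N$. The bound holds uniformly over all distributions, including those with atoms, and improves on the classical bound $O(N^2)$. Two reductions indicate that the exponent is optimal and that the sampling assumption is needed: an exponent below $4/3$ for random samples, or below $2$ for arbitrary data, would yield an exponential improvement over exhaustive search for satisfiability with clauses of unrestricted width and for Max-3-SAT.
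\end{abstract}

\section{Introduction}

This paper is concerned with the cost of ranking bivariate data. The cone location depth of a point \cite{HK18} is its worst rank among the data over all weight vectors compatible with a given vector order. If every weight vector is admitted, it becomes Tukey's halfspace depth. Hamel and Kostner \cite{HK21} compute it for one point at a time by rotating the weight vector. Their applications, like those in multi-criteria decision making \cite{Kostner}, need its value at \emph{every} data point. This task, the bivariate counterpart of sorting, is called the ranking problem below.

The Tukey depth of one point among $N$ can be found in time $O(N \log N)$ \cite{RR}, which is optimal without preprocessing \cite{ACGST}. One depth region can be found in expected time $O(N\log^2 N)$ \cite{CHJ}. Repeating either procedure for all points or all levels takes more than quadratic time. Miller et al.\ \cite{Miller} obtain all Tukey depths in time $O(N^2)$ from the dual line arrangement, which also yields the cone location depths. We are not aware of an exact subquadratic algorithm for either depth, for arbitrary data or for samples from a general distribution.

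The main result, Theorem \ref{ThmMain}, solves the ranking problem for an i.i.d.\ sample in expected time $N^{4/3}$, up to logarithmic factors. Nothing is assumed about the distribution, and the algorithm does not know it. The output is correct with high probability for every data set; the sampling assumption only enters the running time. More generally, after preprocessing in time about $N^2/M^2$, the exact depth of a point is found in expected time about $M$. This is the classical trade-off for counting the data points in a single halfplane \cite{Mat93}. For random samples, the minimization over all weights thus costs only logarithmic factors.

Theorem \ref{ThmLower} gives matching conditional lower bounds. Under a hypothesis on satisfiability stated in Section \ref{SecHard}, the exponent of the ranking problem is exactly $4/3$ for random samples and exactly $2$ for arbitrary data.

The algorithm bisects the set of weights and discards intervals which cannot contain the minimum. Searches of this kind are known for random walks and Brownian motion \cite{Odlyzko, CHH, GVM}. Here the drift is unknown and may hide narrow dips, so the values at the ends of an interval say little about its minimum. Two new ingredients deal with this: a bound on the number of near-minimal intervals which holds for every drift (Proposition \ref{PropValleys}), and a procedure which estimates the minimum over an interval with $W$ jumps up to about $\sqrt W$ (Lemma \ref{LemInterval}). The latter uses the thinning of lists along a hierarchy of cells due to Matheny and Phillips \cite{MP} and the halving method of Matou\v{s}ek, Welzl and Wernisch \cite{MWW}.

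Section \ref{SecLines} fixes the notation, and Section \ref{SecValleys} contains the probabilistic result. The algorithm is developed in Section \ref{SecAlg}. Section \ref{SecHard} constructs the hard data sets and distributions.

\section{Weights, lines and levels in two dimensions}
\label{SecLines}

Let the ordering cone $C \subseteq \R^2$ be generated by two linearly independent vectors, and let $v^1, v^2$ generate its dual cone $C^+$. We use $\frac12(v^2-v^1)^\top x$ and $\frac12(v^1+v^2)^\top x$ as the coordinates $x_1, x_2$ of $x$. Then $C = \{x \mid x_2 \geq |x_1|\}$, and the vectors $(s,1)^\top$ with $s \in [-1,1]$ form a base of $C^+$.

The data are a list $x^1, \ldots, x^N \in \R^2$ with $N \geq 8$. Repetitions and collinearities are allowed. A point $x$ is identified with the line $\ell_x(s) = sx_1 + x_2$ in the strip $\Sigma = [-1,1] \times \R$. Data points and their lines are always counted with multiplicity.

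\begin{definition}
For $q = (s,t) \in \Sigma$, let
\[
H(q) = \{x \mid \ell_x(s) \leq t\}, \quad I(q) = \{i \mid x^i \in H(q)\}, \quad \lambda(q) = \# I(q).
\]
The number $\lambda(q)$ is the level of $q$. The profile and the cone location depth of $z \in \R^2$ are
\[
S_z(s) = \lambda(s, \ell_z(s)) \quad \text{and} \quad D(z) = \min_{s \in [-1,1]} S_z(s).
\]
\end{definition}

Thus $D(z)/N$ is the empirical lower $C$-distribution function of \cite{HK21}.

A data point $x$ has a \emph{crossing} with $z$ at $s \in (-1,1)$ if $\ell_x - \ell_z$ changes sign at $s$. Such an $s$ exists precisely if $x$ and $z$ are not comparable. The sign of the crossing is $+1$ if $\ell_x - \ell_z$ decreases and $-1$ otherwise. A parameter $s \in (-1,1)$ without crossings is called \emph{regular}. Between two regular parameters, $S_z$ changes by the sum of the signs of the crossings. Since the halfplanes are closed, $S_z(s') \leq S_z(s)$ for all $s'$ close to $s$. Hence the minimum of $S_z$ on a closed interval of positive length is attained at a regular parameter in its interior.

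Running times refer to the real RAM with random bits and without rounding of reals. The symbol $\tO$ hides a factor $\log^{O(1)}N$. ``With high probability'' means with probability at least $1 - N^{-\gamma}$, where the constant $\gamma$ can be prescribed. Hidden constants depend on $\gamma$ only.

Two known results about a list of $n \leq N$ points in the plane are used. They apply to open and closed halfplanes and do not require general position.

\medskip
(R1) In time $\tO(n)$ the list can be ordered and preprocessed so that the points in any given halfplane are returned, in time $\tO(\sqrt n)$, as a disjoint union of $\tO(\sqrt n)$ intervals of the ordering. This is the partition tree of \cite{Mat92} with its leaves read from left to right.

(R2) In time $\tO(n)$ the list can be preprocessed so that the $k$ points in any given halfplane are reported in time $\tO(1+k)$ \cite{CGL}.

\section{Near-minimal weights for random samples}
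\label{SecValleys}

A profile may return to its minimum many times. We show that for a random sample the parameters at which it is within $\Delta$ of its minimum form few groups, each spanning about $\Delta^2$ crossings at most.

\begin{definition}
For an integer $\Delta \geq 1$, the valley number $U_z(\Delta)$ is the least number of classes into which the regular parameters $s$ with $S_z(s) \leq D(z) + \Delta$ can be divided such that at most $1600\Delta^2 \log N$ crossings lie between any two members of a class.
\end{definition}

Clearly, $1 \leq U_z(\Delta) \leq N+1$.

\begin{proposition}
\label{PropValleys}
There is an absolute constant $c$ with the following property. If the data points are i.i.d., and $z$ is a fixed point or $z = x^i$ for a fixed $i$, then $\E\, U_z(\Delta) \leq c$ for every $\Delta \geq 1$.
\end{proposition}

The idea is that a near-minimum can be made the true minimum by a local change of the sample which alters probabilities only by a constant factor. Compare \cite{Chatterjee} for such changes of measure in the study of fluctuations.

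\medskip
{\sc Proof.} If $z = x^i$, we condition on $x^i$, which merely adds $1$ to the profile. It is therefore enough to consider a fixed $z$ and $n \in \{N-1, N\}$ independent points.

First, the profile is turned into a walk with uniformly distributed jump times. Let $T_i$ and $\sigma_i$ be the parameter and the sign of the crossing of the $i$-th point, with $T_i = \infty$ if there is none. Put $v(s) = \Pr(T_i \leq s)$ and $p = v(1)$. We may assume $p>0$. If $T_i = s$ is finite and not an atom of its distribution, set $V_i = v(s)$. If $s$ is an atom, cut $[v(s-), v(s)]$ into a left part of length $\Pr(T_i = s, \sigma_i = 1)$ and a right part. Draw $V_i$ uniformly from the left part if $\sigma_i = 1$ and from the right part otherwise. For $T_i = \infty$ set $V_i = \infty$. Then $\Pr(V_i \leq u) = u$ for $u \in [0,p]$. Define
\[
Y(u) = \sum_{V_i \leq u} \sigma_i, \qquad u \in [0,p].
\]
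Almost surely, the finite $V_i$ are distinct and avoid the countably many values which $v$ takes on intervals of constancy. Then $T_i < s$ is equivalent to $V_i \leq v(s)$ for all regular $s$. Hence $S_z(s) = a + Y(v(s))$ for these $s$, where $a$ does not depend on $s$. Within a group of simultaneous crossings, $Y$ first rises and then falls. Such a group creates no new minimum, so $D(z) = a + \min Y$.

Put $h = \Delta+1$ and $W = 200h^2 \log N$. Cut $[0,p]$ into two halves, and partition each half into blocks of length $W/n$, the last one possibly shorter. Each half has at most $N$ blocks. A block $B$ of a half $\mathcal I$ is called \emph{low} if $\min_B Y \leq \min_{\mathcal I} Y + \Delta$.

\medskip
{\bf Claim.} The expected number of low blocks in $\mathcal I$ is $O(1)$.

\medskip
The claim implies the proposition. Indeed, if $s$ is regular and $S_z(s) \leq D(z)+\Delta$, then $v(s)$ lies in a low block, and we classify $s$ by this block. By Chernoff's bound, with probability at least $1 - 2/N$ every block contains at most $2W \leq 1600\Delta^2\log N$ of the $V_i$, in which case the classes are admissible. Otherwise we use $U_z(\Delta) \leq N+1$.

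To prove the claim, note that the number of low blocks in $\mathcal I$ depends only on the marked points $(V_i, \sigma_i)$ with $V_i \in \mathcal I$. Let $r \leq 1/2$ be the length of $\mathcal I$ and $\pi_\mu(k) = e^{-\mu}\mu^k/k!$. The probability that there are $k$ such points is
\[
\binom nk r^k(1-r)^{n-k} = \pi_{nr}(k)\, \frac{\pi_{n(1-r)}(n-k)}{\pi_n(n)} = O(\pi_{nr}(k))
\]
by Stirling's formula. At the cost of a constant factor, we may therefore assume that the marked points in $\mathcal I$ form a Poisson process with the same mean measure.

All but at most three blocks $B$ have a left neighbor $B_1$ and a right neighbor $B_2$ of full length in $\mathcal I$. Fix such a block. Let $A_B$ be the event that all minimizers of $Y$ on $\mathcal I$ lie in $B_1 \cup B \cup B_2$. For $e = 1,2$, choose a sign such that the number $K_e$ of points in $B_e$ with this sign has mean $\mu_e \geq W/2$. Modify the process as follows.
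\begin{itemize}
\item In $B_1$, add $h$ points of the chosen sign if it is $-1$, and delete $h$ such points if it is $+1$.
\item In $B_2$, add $h$ points of the chosen sign if it is $+1$, and delete $h$ such points if it is $-1$.
\end{itemize}
New points are drawn independently from the normalized mean measure of their block and sign. Deleted points are chosen uniformly at random. The modification lowers $Y$ by $h$ on $B$ and leaves it unchanged outside $B_1 \cup B \cup B_2$. If $B$ was low, then $A_B$ holds afterwards.

Given $K_1 = k_1 \geq h$ and $K_2 = k_2 \geq h$, the modified process has the law of the original one given $K_1 = k_1'$ and $K_2 = k_2'$. Here $k_e' = k_e + h$ if points are added and $k_e' = k_e - h$ if they are deleted. Therefore,
\begin{equation}
\label{EqShift}
\Pr(B \text{ is low} \mid k_1, k_2) \leq \Pr(A_B \mid k_1', k_2').
\end{equation}
Suppose $|k_e - \mu_e| \leq \mu_e/(4h)$. Since $\mu_e \geq 4h^2$, one has $k_e \geq h$. Moreover, $\pi_{\mu_e}(k_e)/\pi_{\mu_e}(k_e')$ is a product of $h$ factors $j/\mu_e$ or $\mu_e/j$ with $|j - \mu_e| \leq \mu_e/(2h)$. This ratio is thus at most $(1 - \frac1{2h})^{-h} \leq 2$. On the other hand,
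\[
\Pr\big(|K_e - \mu_e| > \mu_e/(4h)\big) \leq 2\exp\big(-\mu_e/(48h^2)\big) \leq 2N^{-2}.
\]
Averaging \eqref{EqShift} over the independent variables $K_1, K_2$ gives
\[
\Pr(B \text{ is low}) \leq 4\Pr(A_B) + 4N^{-2}.
\]
At most three of the events $A_B$ occur simultaneously. Summation over $B$ proves the claim. \pend

\section{The bivariate ranking algorithm}
\label{SecAlg}

Fix $M = 2^J$ with $2 \leq M \leq \sqrt N$, and put $\bar J = \lceil \log_2 N\rceil$. In the lemmas of this section the data are arbitrary. They describe one randomized preprocessing which takes time $\tO(N^2/M^2)$. This time bound and all assertions of the lemmas hold with high probability, simultaneously for all queries.

\subsection{Subsamples and cells}

Let $R_0 = \{1, \ldots, N\}$. For $j < \bar J$, obtain $R_{j+1}$ by keeping each element of $R_j$ independently with probability $1/2$. Call an index set \emph{simple} if it corresponds to the data points in a Boolean combination of at most four halfplanes. There are $N^{O(1)}$ simple sets. By Bernstein's inequality, with high probability
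\begin{equation}
\label{EqSample}
\big| 2^j \#(A \cap R_j) - \#A \big| = O\big(\sqrt{2^j\, \#A\, \log N} + 2^j \log N\big)
\end{equation}
for all simple $A$ and all $j$. We assume this from now on. In particular,
\begin{equation}
\label{EqSample2}
\#(A \cap R_j) = \tO(1 + 2^{-j}\#A) \quad \text{and} \quad \#A = \tO\big(2^j(1 + \#(A \cap R_j))\big).
\end{equation}

A line \emph{cuts} a trapezoid with vertical sides if it meets its interior. Otherwise it lies (weakly) below or above it. Trapezoids are closed and may be triangles or unbounded. The lines which cut a trapezoid form a simple set. So do the lines which meet a vertical segment, and those which have a crossing with a point $z$ in an open interval.

The following construction is of the kind introduced in \cite{Clarkson}. Draw the lines of $R_j$ in $\Sigma$. From each point where two different ones meet, draw vertical walls up and down to the next line of $R_j$ or to infinity. This is a subdivision $\mathcal V_j$ into trapezoids. Let $\Xi_j$ be the overlay of $\mathcal V_j, \ldots, \mathcal V_{\bar J}$, and let $\Xi_{\bar J+1} = \{\Sigma\}$. The cells of $\Xi_{\bar J+1}, \ldots, \Xi_J$ form a tree under inclusion.

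\begin{lemma}
\label{LemCells}
For $J \leq j \leq \bar J$, the subdivision $\Xi_j$ consists of $\tO(N^2/4^j)$ trapezoids, each cut by $\tO(2^j)$ lines. Every cell has $\tO(1)$ children. The tree can be built in time $\tO(N^2/M^2)$, together with the list of cutting lines and the number of lines below each cell of $\Xi_j$ for $j \geq 2J$.
\end{lemma}

{\sc Proof.} By \eqref{EqSample2}, $\mathcal V_k$ has $\tO(N^2/4^k)$ cells and walls. For $k > j$, the relative interior of a wall of $\mathcal V_k$ meets no line of $R_k$. By \eqref{EqSample2}, it meets $\tO(2^k)$ lines in all and $\tO(2^{k-j})$ lines of $R_j$. The latter divide it into pieces, each of which splits at most one trapezoid into two. Hence
\[
\#\Xi_j = \sum_{k \geq j} \tO(2^{k-j}N^2/4^k) = \tO(N^2/4^j).
\]
A cell of $\Xi_j$ is cut by no line of $R_j$, hence by $\tO(2^j)$ lines in all and by $\tO(1)$ lines of $R_{j-1}$. These last lines and the boundary of the cell determine its children. For the root, use $\#R_{\bar J} = \tO(1)$.

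Build the tree from the root. Store all cutting lines for the cells of $\Xi_j$ with $j \geq 2J$, and only those in $R_J$ for $J \leq j < 2J$. The lists for $\Xi_j$ have total size $\tO(N^2/2^j)$ and $\tO(N^2/2^{j+J})$, respectively, which is $\tO(N^2/M^2)$ in both cases. The lists and the required counts for the children of a cell are obtained by scanning its list. \pend

We say that a cell $\tau$ \emph{holds} $q$ if $q + (0,\eta) \in \tau$ for all small $\eta > 0$. In this case, the lines below $\tau$ belong to $I(q)$, and those above $\tau$ do not. A path of cells holding $q$, from the root down to $\Xi_J$, can be found in time $\tO(1)$.

\subsection{The counting step}

To \emph{halve} a list $L$ of data points, order it by (R1), pair consecutive entries, and keep one entry of each pair at random. An unpaired entry is kept with probability $1/2$. All choices are independent. The resulting list $L'$ has two properties. First, with high probability,
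\begin{equation}
\label{EqHalve}
\big|2\#(L' \cap I(q)) - \#(L \cap I(q))\big| = \tO\big((\#L)^{1/4}\big) \quad \text{for all } q \in \Sigma.
\end{equation}
Indeed, by (R1) only $\tO(\sqrt{\#L})$ pairs have exactly one member in $I(q)$. The difference is a sum of that many independent signs, so Hoeffding's inequality and a union bound over the $O(N^2)$ sets $I(q)$ apply. Secondly,
\begin{equation}
\label{EqMGF}
\E\,(1+u)^{\#(A \cap L')} \leq (1+u/2)^{\#A} \quad \text{for } A \subseteq L,\ u \geq 0,
\end{equation}
since a pair inside $A$ contributes the factor $1+u \leq (1+u/2)^2$, and any other element of $A$ contributes $1+u/2$.

\begin{lemma}[the counting lemma]
\label{LemCount}
For $q \in \Sigma$ and $0 \leq i \leq J$, one can compute in time $\tO(M/2^i)$ a number $\lambda_i(q)$ with
\[
|\lambda_i(q) - \lambda(q)| = \tO\big(\sqrt{M2^i}\big).
\]
Moreover, $\lambda_0(q) = \lambda(q)$.
\end{lemma}

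{\sc Proof.} Each cell $\tau \in \Xi_{2J-i}$ receives a list $L_\tau$ and a number $c_\tau$. For $i = 0$, these are the lines cutting $\tau$ and the number of lines below it. For $i < J$, halve $L_\tau$ to obtain $L_\tau'$. For each child $\kappa$ of $\tau$, let $L_\kappa$ consist of the lines in $L_\tau'$ which cut $\kappa$, and put
\[
c_\kappa = c_\tau + 2^{i+1}\#\{\text{lines in } L'_\tau \text{ below } \kappa\}.
\]

Let $A$ be the set of all lines which cut a given $\tau \in \Xi_{2J-i}$. They also cut its ancestors. Applying \eqref{EqMGF} along the path to $\tau$ gives
\[
\E\, 2^{\#L_\tau} \leq (1+2^{-i})^{\#A} \leq \exp(2^{-i}\#A).
\]
Since $\#A = \tO(M^2/2^i)$, Markov's inequality shows that with high probability $\#L_\tau = \tO(M^2/4^i)$ for all these cells. There are $\tO(4^iN^2/M^4)$ of them. All lists can therefore be built and preprocessed by (R1) in time $\tO(N^2/M^2)$.

Given $q$, follow a path of cells holding $q$ down to $\tau \in \Xi_{2J-i}$, and return
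\[
\lambda_i(q) = c_\tau + 2^i\#(L_\tau \cap I(q)).
\]
This takes time $\tO(M/2^i)$ by (R1), and it is exact for $i=0$. Along the path,
\[
\lambda_{i+1}(q) - \lambda_i(q) = 2^i\big(2\#(L'_\tau \cap I(q)) - \#(L_\tau \cap I(q))\big).
\]
By \eqref{EqHalve}, this has absolute value $\tO(2^i(M^2/4^i)^{1/4}) = \tO(\sqrt{M2^i})$. Summation of these differences completes the proof. \pend

The next lemma is the usual two-level construction of range searching \cite{Mat93}.

\begin{lemma}
\label{LemReport}
Given $z$, $j$ and an open interval $(\alpha, \beta) \subseteq [-1,1]$, the $k$ data points in $R_j$ which have a crossing with $z$ in $(\alpha,\beta)$ can be listed in time $\tO(M+k)$.
\end{lemma}

{\sc Proof.} Their lines are those which pass strictly below one of the points $(\alpha, \ell_z(\alpha))$, $(\beta, \ell_z(\beta))$ and strictly above the other. Let $q$ be either point. Descend to a cell $\tau \in \Xi_{2J}$ which contains the points immediately below $q$. The set of lines strictly below $q$ is a disjoint union of $\tO(M)$ sets of two kinds. For each cell on the path there is the set of lines which lie below it and cut its parent. In addition, (R1) gives $\tO(M)$ intervals of $L_\tau$, which we split into dyadic intervals.

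The total size of all possible sets of the two kinds is $\tO(N^2/M^2)$. Preprocess the intersection of each with each $R_j$ by (R2). Then one query for each of the $\tO(M)$ sets selects the lines strictly above the other point. \pend

\subsection{The interval step}

For long intervals, it is enough to use that the level increases in the vertical direction.

\begin{lemma}
\label{LemCoarse}
Given $z$ and $[\alpha,\beta] \subseteq [-1,1]$, the minimum of $S_z$ on $[\alpha,\beta]$ can be computed up to an error $\tO(M)$ in time $\tO(1)$.
\end{lemma}

{\sc Proof.} Label each cell $\tau \in \Xi_J$ by the value of $\lambda_J$ at an interior point. Since $\tO(M)$ lines cut $\tau$, the label differs by $\tO(M)$ from the level of every point held by $\tau$. For each cell, store its corners with its label. Return the least of the following numbers: the values of $\lambda_J$ at the end points $(\alpha, \ell_z(\alpha))$ and $(\beta, \ell_z(\beta))$, and the labels of all corners $(s,t)$ with
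\begin{equation}
\label{EqCorner}
\alpha < s < \beta \quad \text{and} \quad t > \ell_z(s).
\end{equation}

Let $\mu$ be the true minimum. If a corner of $\tau$ satisfies \eqref{EqCorner}, then so does an interior point $(s,t)$ of $\tau$, and $\lambda(s,t) \geq S_z(s) \geq \mu$. Hence the result is at least $\mu - \tO(M)$.

Conversely, let $\tau \in \Xi_J$ hold a point $(s, \ell_z(s))$ with $s \in [\alpha,\beta]$ and level $\mu$. Suppose that $\tau$ is unbounded above, or that it contains a point strictly above an end point. Then for some end point $q$, no line in $I(q)$ lies above $\tau$, so $\lambda(q) \leq \mu + \tO(M)$. In the remaining case, consider the maximum of $t - \ell_z(s)$ over the part of $\tau$ with $\alpha \leq s \leq \beta$. It is positive and is attained at a corner of $\tau$ which satisfies \eqref{EqCorner}. In both cases the result is at most $\mu + \tO(M)$.

To find the least label, store the corners in a balanced tree ordered by $s$. Give each node a balanced tree of its corners ordered by label, and store at each node of this second tree the convex hull of its corners. This takes time $\tO(N^2/M^2)$. The condition $\alpha<s<\beta$ selects $O(\log N)$ trees of the second kind. In each of them, descend to the first corner strictly above $\ell_z$, testing each hull on the way by binary search. \pend

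The crossings of $z$ with the data points in $R_j$ divide $[-1,1]$ into closed intervals of positive length. These are the \emph{$j$-intervals} of $z$. By \eqref{EqSample2}, the interior of a $j$-interval contains $\tO(2^j)$ crossings.

\begin{lemma}[the interval lemma]
\label{LemInterval}
There are integers $1 \leq E_j = \tO(2^{j/2})$ for $J \leq j \leq \bar J$, not depending on the data, such that the minimum of $S_z$ on any given $j$-interval can be computed in time $\tO(M)$ with error at most $E_j$. For $j = J$, the result is exact.
\end{lemma}

{\sc Proof.} If $j \geq 2J$, then $M \leq 2^{j/2}$, and Lemma \ref{LemCoarse} applies. So let $j = J+i$ with $0 \leq i < J$.

The interior of the interval contains $\tO(M)$ crossings from $R_i$. List them by Lemma \ref{LemReport} and sort them. They divide the interval into open gaps, with midpoints $s_1 < \ldots < s_r$. Each gap contains $\tO(2^i)$ crossings, and the minimum of $S_z$ is attained in a gap. Hence $\min_k S_z(s_k)$ exceeds it by $\tO(2^i)$, where $2^i \leq 2^{j/2}$. It remains to estimate the numbers $S_z(s_k)$.

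Declare $s_1$ an \emph{anchor}. Proceeding from left to right, declare $s_k$ an anchor if more than $M/2^i$ listed crossings lie between it and the previous anchor. There are $\tO(2^i)$ anchors. At each of them, estimate $S_z$ by $\lambda_i$. By Lemma \ref{LemCount}, this takes total time $\tO(M)$, and the errors are $\tO(\sqrt{M2^i}) = \tO(2^{j/2})$.

For any other $s_k$, take the estimate at the previous anchor and add $2^i$ times the sum of the signs of the listed crossings in between. Let $q$ and $q'$ be the points of $\ell_z$ over the anchor and over $s_k$. The true increment is $\#A - \#A'$ with the simple sets $A = I(q') \setminus I(q)$ and $A' = I(q) \setminus I(q')$. The added number is $2^i\#(A \cap R_i) - 2^i\#(A' \cap R_i)$. Both sets have at most $M/2^i$ elements in $R_i$, hence $\tO(M)$ elements by \eqref{EqSample2}. By \eqref{EqSample}, the additional error is $\tO(\sqrt{M2^i})$.

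For $i=0$, all crossings are listed and $\lambda_0 = \lambda$, so no error occurs. \pend

\subsection{The depth algorithm}

The input is a point $z \in \R^2$.

\medskip
{\bf Step 1.} Let $[-1,1]$ be the only live interval, and set $j := \bar J$.

\medskip
{\bf Step 2.} Split each live interval into $j$-intervals by Lemma \ref{LemReport}. Estimate the minimum of $S_z$ on each of them by Lemma \ref{LemInterval}. Let $e$ be the least estimate.

\medskip
{\bf Step 3.} If $j = J$, return $e$. Otherwise, the intervals from Step 2 with estimate at most $e + 2E_j$ become the live intervals. Set $j := j-1$ and go to Step 2.

\begin{theorem}
\label{ThmMain}
Let $M$ be a power of two with $2 \leq M \leq \sqrt N$.

(1) For every data list, the preprocessing takes expected time $\tO(N^2/M^2)$. With high probability, the algorithm then returns $D(z)$ for all $z \in \R^2$.

(2) If the data points are i.i.d., the algorithm takes expected time $\tO(M)$ for each fixed $z$ and for each $z = x^i$.

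(3) The exact cone location depths of all points of an i.i.d.\ sample are computed, with high probability, in expected time $\tO(N^{4/3})$.

All bounds are uniform over the distributions on $\R^2$.
\end{theorem}

{\sc Proof.} Whatever the random choices are, all procedures run in time $N^{O(1)}$ with an exponent independent of $\gamma$. For large $\gamma$, the event that one of the lemmas fails thus contributes $O(1)$ to the expected times. Assume that none fails.

(1) Every estimate in round $j$ is at least $D(z) - E_j$. An interval containing a minimizer of $S_z$ has an estimate of at most $D(z) + E_j \leq e + 2E_j$. By induction, such an interval is examined in every round. The values in the last round are exact, so the output is $D(z)$.

(2) By \eqref{EqSample2}, each live interval is split into $\tO(1)$ parts. Hence a round takes time $\tO(M)$ per live interval.

Since $e \leq D(z) + E_j$, an interval which survives round $j$ has a minimum of at most $D(z) + 4E_j$. Its interior therefore contains a member of one of the $U_z(4E_j)$ classes in the definition of the valley number. Between any two members of a class there are $\tO(E_j^2) = \tO(2^j)$ crossings, and by \eqref{EqSample2} only $\tO(1)$ of them come from $R_j$. So each class meets $\tO(1)$ of the $j$-intervals. The total time is consequently at most
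\[
\tO(M) \sum_{j=J}^{\bar J} U_z(4E_j).
\]
Its expectation is $\tO(M)$ by Proposition \ref{PropValleys}.

(3) Choose $M$ with $N^{1/3}/2 < M \leq N^{1/3}$, and run the algorithm for $z = x^1, \ldots, x^N$. \pend

\begin{remark}
Since atoms are allowed, the theorem applies to a bootstrap resample of an arbitrary data set. For the data set itself, Lemma \ref{LemCoarse} gives all depths up to an error $\tO(M)$ in time $\tO(N^2/M^2)$.
\end{remark}

\subsection{Computing Tukey depths}

The Tukey depth of $z$ is the least number of data points in a closed halfplane with $z$ on its boundary. Following \cite{HK21}, take a triangle with the origin in its interior. Its sides are bases of three dual cones which together contain all directions. The Tukey depth is the minimum of the three corresponding cone location depths.

\begin{corollary}
Theorem \ref{ThmMain} also holds for the Tukey depth.
\end{corollary}

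\section{Hard examples}
\label{SecHard}

A \emph{formula} in $\nu$ Boolean variables is here a list of at most $2^{\nu/\log^3\nu}$ clauses. It is \emph{narrow} if every clause has at most $\nu/\log^2\nu$ literals. An \emph{instance} consists of a narrow formula and an integer $k \geq 0$, smaller than the number of clauses. It is \emph{positive} if some assignment violates at most $k$ clauses, and \emph{negative} otherwise.

\medskip
{\bf Hypothesis (H).} For no $\delta > 0$ can positive instances be recognized by a bounded-error randomized algorithm in time $O(2^{(1-\delta)\nu})$.

\medskip
If (H) fails, then Max-3-SAT can be solved in time $O(2^{(1-\delta)\nu})$ for some $\delta>0$. The same then holds for the satisfiability of formulas with clauses of arbitrary width, by Schuler's width reduction \cite{Schuler}. To see this, put $w = \lfloor \nu/\log^2\nu\rfloor$. If a clause has more than $w$ literals, branch: either shorten it to its first $w$ literals, or set these literals to false. For a formula with $f$ clauses, a path has at most $f$ branchings of the first kind and $\nu/w$ of the second. This produces at most $(f+\nu+1)^{\nu/w} = 2^{o(\nu)}$ narrow formulas, and the original formula is satisfiable exactly if one of them is.

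Hypothesis (H) is unproved, but we know of no algorithm which contradicts it. The bounded-width Strong Exponential Time Hypothesis is not available, because of the recent subexponential algorithms for satisfiability with clauses of fixed width. These are not known to extend to unrestricted width; see \cite{KPSXZ} for a discussion.

\subsection{Encoding a formula on parallel lines}

The encoding combines two old devices: assignments are represented by residues \cite{SM}, and linear relations by points on parallel lines \cite{GO}. For recent lower bounds relating planar problems to arithmetic progressions, compare \cite{Fischer, Collinear}. Below, $\nu$ is large.

\begin{lemma}
\label{LemEncode}
For each instance one can find, in time $2^{o(\nu)}$, a power of two $m = 2^{o(\nu)}$, an integer $\Lambda = 2^{\nu/2+o(\nu)}$, rationals $\xi_1, \ldots, \xi_m \in [-1,1]$ with sum $0$, and $\Lambda$-Lipschitz functions $\phi_1, \ldots, \phi_m$ on $[-3,3]$ vanishing at $\pm3$, such that
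\[
\Phi(s,t) = \sum_{j=1}^m \phi_j(t - \xi_j s) - k, \qquad (s,t) \in [-1,1]^2,
\]
has the following properties.

(a) If the instance is negative, then $\Phi \geq 1$ everywhere.

(b) If it is positive, then $\Phi(s^*,t^*) \leq 0$ for some $s^*, t^* \in [-\frac14, \frac14]$.

Moreover, $\xi_1 = 0$ and $\phi_1 = 0$, the $\xi_j$ have $O(\nu)$ bits, and each $\phi_j$ can be evaluated at a rational with $O(\nu)$ bits in time $2^{o(\nu)}$.
\end{lemma}

{\sc Proof.} Put $r = \lceil 2\log_2\nu\rceil$ and $g = \lceil \nu/(2r)\rceil$. Divide the variables into $2g$ groups of size at most $r$. Choose distinct primes $p_1, \ldots, p_{2g} \in [2^r, 2^{r+1}]$, which exist by the prime number theorem. A pair $(a,b) \in \Z^2$ defines an assignment: group $i$ is read from the last binary digits of $a \bmod p_i$ if $i \leq g$, and of $b \bmod p_i$ if $i > g$. By the Chinese remainder theorem, every assignment arises from a pair with $0 \leq a, b < K$, where $K = 2^{g(r+1)} = 2^{\nu/2+o(\nu)}$.

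For a clause $c$, let $u_c$ and $v_c$ be the products of the primes of the groups it involves with $i \leq g$ and $i > g$, respectively. They are coprime, so $v_ca + u_cb$ determines $a \bmod u_c$ and $b \bmod v_c$. Hence there is a set $A_c \subseteq \Z$, with membership decidable in polynomial time, such that $(a,b)$ satisfies $c$ exactly if $v_ca + u_cb \in A_c$. Since the formula is narrow, $\Gamma = 2\max_c(u_c+v_c)$ is $2^{o(\nu)}$. For real $a,b$ define
\[
\Psi(a,b) = (k+1)\Gamma\big(\dist(a,\Z) + \dist(b,\Z)\big) + \sum_c \min\{1,\, 2\,\dist(v_ca+u_cb, A_c)\}.
\]
At an integer point, $\Psi$ is the number of violated clauses. If $a$ and $b$ are within $1/\Gamma$ of integers $a_0$ and $b_0$, then every clause violated by $(a_0,b_0)$ still contributes $1$. Otherwise the first term is at least $k+1$. So $\Psi \geq k+1$ everywhere for a negative instance.

Substitute $a = 4K(t+s)$ and $b = 4K(t-s)$. The square $[0,K]^2$ then corresponds to a subset of $[-\frac14,\frac14]^2$. Each summand of $\Psi$ becomes a function of $t - \xi s \in [-2,2]$, with $\xi = \pm1$ or $\xi = (u_c-v_c)/(u_c+v_c)$. It is bounded by $2^{o(\nu)}$ and has Lipschitz constant at most $2^{\nu/2+o(\nu)}$. Extend it linearly on $[-3,-2]$ and $[2,3]$ so that it vanishes at $\pm3$. Finally, add zero functions with the opposite values $-\xi$, and further zero functions with $\xi = 0$, to meet the remaining conditions. \pend

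The functions
\[
F_j(y) = \frac{y+3}{6} + \frac{\phi_j(y)}{12\Lambda}, \qquad y \in [-3,3],
\]
are distribution functions with slopes between $1/12$ and $1/4$. Since the $\xi_j$ sum to zero,
\begin{equation}
\label{EqComb}
\frac1m\sum_{j=1}^m F_j(t - \xi_js) = \frac{t+3}{6} + \frac{\Phi(s,t)+k}{12m\Lambda} \quad \text{on } [-1,1]^2.
\end{equation}

\subsection{The lower bounds}

\begin{theorem}
\label{ThmLower}
Let $\eps > 0$. Hypothesis (H) is false if a randomized algorithm returns the cone location depths of all data points with probability at least $2/3$

(1) in expected time $O(N^{2-\eps})$ for all data lists, or

(2) in expected time $O(N^{4/3-\eps})$ for i.i.d.\ samples, uniformly over all distributions.

The same holds for Tukey depths.
\end{theorem}

In (2), probability and expectation include the drawing of the sample. The reductions only produce rational coordinates with $O(\log N)$ bits. They run on the word RAM as well as on the real RAM, and (H) refers to the machine on which the assumed algorithm runs.

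\medskip
{\sc Proof.} We may assume $\eps \leq 1/6$. Apply Lemma \ref{LemEncode} to a given instance.

(1) Put $n = 120m\Lambda$. For $j \leq m$ and $1 \leq i \leq n$, take the data point $(\xi_j, y)$, where $y$ is the least multiple of $1/n$ with $F_j(y) \geq i/n$. It is found by bisection. There are $N = mn = 2^{\nu/2+o(\nu)}$ points. The number of points with index $j$ in $H(s,t)$ differs from $nF_j(t-\xi_js)$ by at most $2$. By \eqref{EqComb},
\[
\big|\lambda(s,t) - N(t+3)/6 - 10m(\Phi(s,t)+k)\big| \leq 2m \quad \text{on } [-1,1]^2.
\]
For a data point $z = (0,t)$ with $|t| \leq 1$, the line $\ell_z$ is constant. So $D(z)$ yields an estimate of $\min_s \Phi(s,t)$ with error at most $1/5$. For a negative instance, all these estimates are at least $4/5$. For a positive one, some point with $j=1$ has $|t - t^*| \leq 3/n$. Then $\Phi(s^*,t) \leq 3m\Lambda/n = 1/40$, and the estimate is below $1/4$. This decides the instance in expected time $2^{(1-\eps/2+o(1))\nu}$.

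\medskip
(2) Sampling noise would conceal $\Phi$ in the preceding construction. We therefore add a component which makes each profile a parabola plus a small multiple of $\Phi$. Each data point then tests $\Phi$ near the vertex of its own parabola. The scales are those of cube root asymptotics \cite{KP}. Put
\[
\theta = \frac{1}{24m\Lambda} \quad \text{and} \quad N = \lceil \nu^3\theta^{-3/2}\rceil = 2^{3\nu/4+o(\nu)},
\]
so that $N^{1/3}\log N = o(N\theta)$.

\medskip
{\bf The distribution.} Let $P_0$ have density $(x_2+3)/36$ on $[-1,1]\times[-3,3]$. Let $P_j$ be concentrated on the line $x_1 = \xi_j$, with distribution function $F_j$ for $x_2$. Put $P = \frac12P_0 + \frac1{2m}\sum_{j=1}^m P_j$. For $(s,t) \in [-1,1]^2$, integration gives $P_0(H(s,t)) = ((t+3)^2 + s^2/3)/36$. Together with \eqref{EqComb}, this yields
\begin{equation}
\label{EqMean}
P(H(q)) = Q(q) + \theta\Phi(q), \quad \text{where} \quad Q(s,t) = \frac{(t+6)^2 + s^2/3 - 9}{72} + \theta k.
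\end{equation}
By inverting distribution functions with $O(\nu)$ random bits, one generates in time $2^{o(\nu)}$ a rational point which is within distance $1/N$ of a point with law $P$. Let $P'$ be its law. The data are $N$ independent points from $P'$.

Under $P$, one has $|x_1| \leq 1$, and the conditional density of $x_2$ given $x_1$ is bounded by an absolute constant. Hence
\begin{equation}
\label{EqStrip}
P'\{x \mid |\ell_x(s) - t| \leq u\} = O(u + 1/N)
\end{equation}
and $P'(H(q)) = P(H(q)) + O(1/N)$. Put $Z(q) = \lambda(q) - NP(H(q))$. With high probability,
\begin{equation}
\label{EqNoise}
|Z(q) - Z(q')| = O\big(\sqrt{N|q-q'|\log N} + \log N\big) \quad \text{for all } q, q' \in [-1,1]^2.
\end{equation}
For $q,q'$ in a grid of mesh $1/N$, this follows from Bernstein's inequality, since by \eqref{EqStrip} the symmetric difference of $H(q)$ and $H(q')$ has mass $O(|q-q'| + 1/N)$. Moreover, with high probability the set in \eqref{EqStrip} with $u = 3/N$ contains $O(\log N)$ data points for every grid point $(s,t)$. Passing to the nearest grid point thus changes $Z$ by $O(\log N)$, which proves \eqref{EqNoise}.

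\medskip
{\bf The test.} For $z$ with $|z_1| + |z_2| \leq 1$, put
\[
s_z = -\frac{z_1(z_2+6)}{z_1^2 + 1/3}, \quad q_z = (s_z, \ell_z(s_z)), \quad a_z = \frac{z_1^2+1/3}{72} \in \Big[\frac1{216}, \frac1{54}\Big].
\]
Then $Q(s, \ell_z(s)) = Q(q_z) + a_z(s-s_z)^2$. Call such a point $z$ a \emph{probe} if $|s_z| \leq 1$. Fix a grid in $[-1,1]^2$ with mesh of order $N^{-1/3}$. For a probe $z$, let $\hat q_z$ be a grid point nearest to $q_z$, and define
\[
\rho_z = \frac{D(z) - NQ(q_z) - Z(\hat q_z)}{N\theta}.
\]
The instance is declared positive if $\rho_z < 1/2$ for some probe among the data points.

For $s \in [-1,1]$, put $q = (s, \ell_z(s))$ and $u = |s-s_z|$. By \eqref{EqMean},
\[
S_z(s) - NQ(q_z) - Z(\hat q_z) = N\theta\Phi(q) + Na_zu^2 + Z(q) - Z(\hat q_z).
\]
Since $|q - \hat q_z| = O(u + N^{-1/3})$, the bound \eqref{EqNoise} gives
\[
|Z(q) - Z(\hat q_z)| \leq Na_zu^2 + O(N^{1/3}\log N).
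\]
Here the first term suffices if $u \geq N^{-1/3}\log N$, and the second one otherwise. It follows that, uniformly over all probes,
\begin{equation}
\label{EqTest}
\min_s \Phi(s,\ell_z(s)) - o(1) \leq \rho_z \leq \min_s\Big(\Phi(s,\ell_z(s)) + \frac{(s-s_z)^2}{27\theta}\Big) + o(1).
\end{equation}
For a negative instance, $\rho_z \geq 1 - o(1)$ for all probes.

For a positive instance, define $z^*$ by $z_1^* = -s^*/(3(t^*+6))$ and $z_2^* = t^* - s^*z_1^*$. Then $q_{z^*} = (s^*,t^*)$ and $|z_1^*| + |z_2^*| \leq 1/2$. The map $z \mapsto s_z$ has an absolute Lipschitz constant on $\{|z_1| + |z_2| \leq 1\}$. For a small absolute constant $c>0$, every point of the parallelogram
\[
\{z \mid |z_1 - z_1^*| \leq c\sqrt\theta,\ |\ell_z(s^*) - t^*| \leq \theta\}
\]
is therefore a probe with $(s_z - s^*)^2 \leq \theta$. It also satisfies $\Phi(s^*, \ell_z(s^*)) \leq m\Lambda\theta = 1/24$. Taking $s = s^*$ in \eqref{EqTest} gives $\rho_z < 1/2$. The parallelogram has area $4c\theta^{3/2}$, the density of $P_0$ is at least $1/18$ on it, and $1/N = o(\theta)$. So its $P'$-mass is $\Omega(\theta^{3/2})$, and it contains a data point with probability $1 - e^{-\Omega(\nu^3)}$.

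\medskip
{\bf The running time.} Apart from the depths, the test needs $\lambda$ at $O(N^{2/3})$ grid points. Divide the data into vertical columns with width of order $N^{-1/2}$, and sort each column by $x_2$. For a grid point $(s,t)$, two binary searches per column classify all data points except some with $|\ell_x(s) - t| = O(N^{-1/2})$. By \eqref{EqStrip}, their expected number is $O(N^{1/2})$, and they are inspected individually. This takes expected time $\tO(N^{7/6})$ for the whole grid. The total expected time is
\[
(N^{4/3-\eps} + N^{7/6})\,2^{o(\nu)} = 2^{(1 - 3\eps/4 + o(1))\nu}.
\]
In both (1) and (2), stopping after $\nu$ times the bound on the expected time leaves a success probability of at least $2/3 - o(1)$. This contradicts (H).

\medskip
{\bf Tukey depth.} Add at least $N$ copies of each of the points $(8,6)$ and $(-8,6)$ to the $N$ data points. Let $|z_1| + |z_2| \leq 1$. The closed halfplanes with $z$ on the boundary which avoid both new points are the sets $H(s, \ell_z(s))$ with
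\[
-\frac{6-z_2}{8-z_1} < s < \frac{6-z_2}{8+z_1}.
\]
The Tukey depth of $z$ is thus the minimum of the original profile over this interval, which contains $[-\frac12,\frac12]$ and is contained in $[-1,1]$. Both arguments remain valid for this minimum because $|s^*| \leq 1/4$.

In case (2), the additional points are obtained by drawing $5N$ points from the mixture with weight $1/5$ on $P'$ and $2/5$ on each of the two atoms. With high probability, the number $N'$ of points from $P'$ lies in $[N/2, 3N/2]$, and each atom occurs at least $N'$ times. Conditionally on $N'$, the proof applies with $N'$ in place of $N$. \pend

\section{Conclusions}

Exact depth ranks for a bivariate sample can be obtained without examining all pairs of data points. Sampling noise leaves only a few ranges of weights in which a point can attain its worst rank, whatever the distribution is. Under (H), the resulting exponent $4/3$ is optimal, and for arbitrary data the exponent $2$ cannot be lowered.

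The algorithm has a small probability of error. Its logarithmic factors have not been optimized, and no claim is made about its speed at practical sample sizes. The hard distributions depend on $N$, so Theorem \ref{ThmLower} concerns bounds which are uniform in the distribution, like that of Theorem \ref{ThmMain}. It remains open whether samples from one fixed distribution, such as the normal one, can be ranked faster, and what the exponent is for three or more criteria.

\begin{thebibliography}{99}

\bibitem{ACGST} G. Aloupis, C. Cort\'es, F. G\'omez, M. Soss, G. Toussaint. Lower bounds for computing statistical depth. Comput. Statist. Data Anal. 40 (2002), 223--229.

\bibitem{CHH} J. M. Calvin, M. Hefter, A. Herzwurm. Adaptive approximation of the minimum of Brownian motion. arXiv:1601.01276.

\bibitem{CHJ} T. M. Chan, S. Har-Peled, M. Jones. Optimal algorithms for geometric centers and depth. arXiv:1912.01639.

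\bibitem{Chatterjee} S. Chatterjee. A general method for lower bounds on fluctuations of random variables. Ann. Probab. 47 (2019), 2140--2171.

\bibitem{CGL} B. Chazelle, L. J. Guibas, D. T. Lee. The power of geometric duality. BIT 25 (1985), 76--90.

\bibitem{Clarkson} K. L. Clarkson. New applications of random sampling in computational geometry. Discrete Comput. Geom. 2 (1987), 195--222.

\bibitem{Collinear} Fine-grained complexity of finding collinear points and arithmetic progressions. Preprint, arXiv:2612.35694.

\bibitem{Fischer} N. Fischer. Beyond 3SUM-hardness for geometric problems. arXiv:2610.32162.

\bibitem{GO} A. Gajentaan, M. H. Overmars. On a class of $O(n^2)$ problems in computational geometry. Comput. Geom. 5 (1995), 165--185.

\bibitem{GVM} J.-B. Grill, M. Valko, R. Munos. Optimistic optimization of a Brownian. arXiv:1901.04884.

\bibitem{HK18} A. H. Hamel, D. Kostner. Cone distribution functions and quantiles for multivariate random variables. J. Multivariate Anal. 167 (2018), 97--113.

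\bibitem{HK21} A. H. Hamel, D. Kostner. Computation of quantile sets for bivariate ordered data. arXiv:2101.08628.

\bibitem{KP} J. Kim, D. Pollard. Cube root asymptotics. Ann. Statist. 18 (1990), 191--219.

\bibitem{Kostner} D. Kostner. Multi-criteria decision making via multivariate quantiles. Math. Methods Oper. Res. 91 (2020), 73--88.

\bibitem{KPSXZ} M. Kundu, F. Panolan, S. Saurabh, J. Xue, M. Zehavi. After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668.

\bibitem{MP} M. Matheny, J. M. Phillips. Approximate maximum halfspace discrepancy. arXiv:2106.13851.

\bibitem{Mat92} J. Matou\v{s}ek. Efficient partition trees. Discrete Comput. Geom. 8 (1992), 315--334.

\bibitem{Mat93} J. Matou\v{s}ek. Range searching with efficient hierarchical cuttings. Discrete Comput. Geom. 10 (1993), 157--182.

\bibitem{MWW} J. Matou\v{s}ek, E. Welzl, L. Wernisch. Discrepancy and approximations for bounded VC-dimension. Combinatorica 13 (1993), 455--466.

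\bibitem{Miller} K. Miller, S. Ramaswami, P. Rousseeuw, J. A. Sellar\`es, D. Souvaine, I. Streinu, A. Struyf. Efficient computation of location depth contours by methods of computational geometry. Stat. Comput. 13 (2003), 153--162.

\bibitem{Odlyzko} A. M. Odlyzko. Search for the maximum of a random walk. Random Structures Algorithms 6 (1995), 275--295.

\bibitem{RR} P. J. Rousseeuw, I. Ruts. Algorithm AS 307: Bivariate location depth. J. Roy. Statist. Soc. Ser. C 45 (1996), 516--526.

\bibitem{Schuler} R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. J. Algorithms 54 (2005), 40--44.

\bibitem{SM} L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. Proc. 5th ACM Symposium on Theory of Computing (1973), 1--9.

\end{thebibliography}

\end{document}
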